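# Closed-Form Universal Recovery of Low Rank Matrices: Measurements versus Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*— An $n\times n$ matrix of rank $r$ can be rebuilt from $2rn$ row and column measurements by a rational formula whose denominator has degree $r$, but this formula fails on some matrices. We ask what it costs to recover every matrix of rank $r$ in closed form from noiseless linear measurements. For each $\varepsilon>0$ we construct $O_\varepsilon(rn^{1+\varepsilon})$ measurements for which degree $O_\varepsilon(r)$ suffices, independently of $n$. Conversely, degree below $2r$ requires at least $(n-r+1)^2/2$ measurements. For complex matrices and any integer $q\ge1$, degree at most $qr$ requires at least $(n-r+1)^{1+1/q}/2$. A generic map with $n\le p\le n(n-1)$ measurements needs degree at least $rn(n-1)/(4p)$, even without universality.**

Keywords: Low-rank matrix recovery; compressed sensing; rational reconstruction formulas

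## I. Introduction

A low-rank matrix has far fewer degrees of freedom than entries, and a small number of linear measurements determines it. Two properties are desirable in a scheme that exploits this. The scheme should be *universal*, meaning that one sensing map serves all matrices of the given rank, and its recovery step should be simple.

Fazel, Candès, Recht and Parrilo [7] compare schemes of both kinds. Nuclear norm minimization under the Restricted Isometry Property [12] is universal, but it solves a semidefinite program. Sensing the row and column spaces, following [13], uses two $r\times n$ matrices $S,\tilde S$ and the identity

$$X=(X\tilde S^T)\,(SX\tilde S^T)^{-1}\,(SX). \tag{1}$$

The right side is a rational function of $2rn$ measurements, with a denominator of degree $r$. It recovers a matrix $X$ of rank $r$ precisely when $SX\tilde S^T$ is invertible. Repeating the scheme does not make it universal until the rows of the sensing matrices span the whole space, and by then all of $X$ has been measured.

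Later work has largely settled the number of measurements needed for universal recovery. Nuclear norm minimization needs $O(rn)$ [4]. For $r\le n/2$, a generic map with $4r(n-r)$ measurements is injective on matrices of rank at most $r$ [6], [14]. Forbes and Shpilka [9] give $O(rn)$ explicit measurements and an algebraic algorithm that decodes the $2n-1$ antidiagonals one after another. These results do not supply formulas of degree independent of $n$. In the related problem of phase retrieval, the linear reconstruction formulas of [2] use on the order of $n^2$ measurements. We know of no earlier universal scheme with bounded degree and $o(n^2)$ measurements, even for $r=1$.

In this paper we show that (1) can be made universal at the price of a factor $O_\varepsilon(n^\varepsilon)$ in the number of measurements and a factor $O_\varepsilon(1)$ in the degree. Section II gives the construction, in which the decoder chooses $S$ *after* the measurements have been taken. Section III gives lower bounds. They show that the degree must at least double before $o(n^2)$ measurements are possible at fixed rank, and that over the complex numbers the factor $n^\varepsilon$ cannot then be removed. They also show that Gaussian measurements admit no comparable formulas. All results concern exact rank and noiseless data.

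### A. Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $X^T$ is the transpose without conjugation. Matrices are $n\times n$ with $n\ge2$, and $1\le r\le n$. The construction applies to rectangular matrices after padding with zeros. A sensing map is a linear map $\mathcal A:\mathbb F^{n\times n}\to\mathbb F^p$. A *form* is a homogeneous polynomial, and $[\mu^i]f$ is the coefficient of $\mu^i$ in $f$.

## II. Sensing and recovery based on multivariate polynomials

We first specify what is meant by recovery in closed form.

**Definition 1:** A *formula for rank $r$* is a pair of polynomial maps $N:\mathbb F^p\to\mathbb F^{n\times n}$ and $D:\mathbb F^p\to\mathbb F$ such that

$$N(\mathcal A(X))=D(\mathcal A(X))\,X\qquad\text{whenever }\operatorname{rank}X\le r. \tag{2}$$

Its *degree* is the degree of $D$. It *recovers* $X$ if $D(\mathcal A(X))\ne0$. The map $\mathcal A$ is *universal in degree $d$* if every matrix of rank $r$ is recovered by some formula of degree at most $d$.

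Equation (2) is polynomial in the factors of $X=UV^T$. It therefore holds as soon as $N/D$ is correct on a nonempty open subset of the rank-$r$ matrices. By scaling $X$, we see that the terms of $N$ of degree above $\deg D+1$ may be dropped. The definition allows different formulas for different matrices, and the decoder can tell which ones apply by testing $D(y)\neq0$. Over $\mathbb R$ our construction needs only one formula.

### A. The scheme

Fix positive integers $t,g,k$, and put

$$\ell=(k+1)g-1,\qquad s=2g-1,\qquad B(j)=\binom{j+t}{t}.$$

Thus $s\le\ell$, and $B(j)$ counts the monomials of degree $j$ in $t+1$ variables. Assume $B(\ell)\ge n$, and let $m(x)$ be a vector of $n$ distinct monomials of degree $\ell$ in $x\in\mathbb F^{t+1}$. Let $\Omega$ be the diagonal matrix of the first $t+1$ primes. Let $S(x)$ be the $r\times n$ matrix with rows $m(\Omega^ix)^T$, for $0\le i<r$.

- **Sensing:** For each integer $j$ with $|j|<r$, record the coefficients of
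$$\Phi_j(x,z)=[\mu^s]\;m(x)^TX\,m\big(\Omega^j(x+\mu z)\big). \tag{3}$$
- **Recovery:** Find a point $c$ at which $S(c)XS(c)^T$ is invertible. Compute $XS(c)^T$ and $S(c)X$ by the recursion (7) below, and apply (1) with $S=\tilde S=S(c)$.

Each $\Phi_j$ is a form of degree $2\ell-s$ in $x$ and degree $s$ in $z$. The number of measurements is therefore

$$p=(2r-1)\,B(2kg-1)\,B(2g-1). \tag{4}$$

**Theorem 2:** Over both $\mathbb R$ and $\mathbb C$, the map (3) is universal in degree $(2k-1)r$. Over $\mathbb R$, a single formula of degree $2kr$ recovers every matrix of rank $r$.

The measurements for rank $r$ contain those for every smaller rank, so the same map serves those ranks too.

Two ingredients are borrowed. Evaluating the generating polynomial of $X$ on dilated diagonals, and the rank preservation in Lemma 3, are due to Forbes and Shpilka [9] in one variable. Recording derivatives of a multivariate polynomial and decoding along lines is the idea behind multiplicity codes [11]. The subquadratic sum-of-squares identities of Hrubeš [10] and the induced matchings of Alon, Moitra and Sudakov [1] suggested that a tradeoff of this kind might exist, although neither is used in the proof.

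*1) Choosing the point:* Let $\mathcal C=\{1,\dots,2r\ell+1\}^{t+1}$.

**Lemma 3:** If $\operatorname{rank}X=r$, then $S(c)XS(c)^T$ is invertible for some $c\in\mathcal C$. Moreover, $S(c)$ has rank $r$ for every $c\in\mathcal C$.

*Proof:* Write $X=UV^T$, where $U$ and $V$ have $r$ columns. After column operations on $U$, the $r$ polynomials in $m(x)^TU$ have distinct lexicographic leading monomials $x^{\alpha_1},\dots,x^{\alpha_r}$, each with coefficient one. Let $\omega$ be the diagonal of $\Omega$. The coefficient of $x^{\alpha_1+\dots+\alpha_r}$ in $\det(S(x)U)$ is the Vandermonde determinant of $\omega^{\alpha_1},\dots,\omega^{\alpha_r}$. These numbers are distinct by unique factorization, so $\det(S(x)U)$ is a nonzero polynomial.

The same holds for $V$. Hence $\det(S(x)XS(x)^T)$ is a nonzero polynomial of degree $2r\ell$, and it cannot vanish on all of $\mathcal C$. Finally, $S(c)$ is a Vandermonde matrix with distinct nodes times the invertible matrix $\operatorname{diag}(m(c))$. ■

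*2) Restricting to a line:* Fix points $c$ and $x$, and write

$$S(c+\lambda x)=\sum_{a=0}^{\ell}\lambda^aS_a,\qquad F_{ab}=S_aXS_b^T .$$

By homogeneity, $S_0=S(c)$ and $S_\ell=S(x)$.

**Lemma 4:** For $0\le j\le\ell$ and every univariate polynomial $P$ of degree at most $s$, the matrix

$$M_j(P)=\sum_{b=0}^{j}P(b)\,F_{j-b,\,b} \tag{5}$$

is a linear function of the measurements.

*Proof:* Put $G_i(x,z)=[\mu^i]\,S(x)XS(x+\mu z)^T$. With rows and columns numbered from zero, entry $(a,b)$ of $G_s(x,z)$ is $\Phi_{b-a}(\Omega^ax,\Omega^az)$. So $G_s$ is linear in the measurements.

Since $S$ is homogeneous of degree $\ell$,

$$S(x)XS\big(x+\mu(z+\tau x)\big)^T=\sum_{i=0}^{\ell}\mu^i(1+\mu\tau)^{\ell-i}G_i(x,z).$$

Taking the coefficient of $\mu^s$ gives

$$G_s(x,z+\tau x)=\sum_{i=0}^s\binom{\ell-i}{s-i}\tau^{s-i}G_i(x,z).$$

These binomial coefficients are nonzero because $s\le\ell$. Thus $G_0,\dots,G_s$ are all linear in the measurements. On our line,

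$$G_i(c+\lambda x,\,x)=\sum_{a\ge0,\;b\ge i}\binom bi\lambda^{a+b-i}F_{ab}. \tag{6}$$

For $P(b)=\binom bi$, the matrix $M_j(P)$ is the coefficient of $\lambda^{j-i}$ in (6), and is zero if $j<i$. These polynomials, for $0\le i\le s$, span all polynomials of degree at most $s$. ■

In particular $F_{00}=S(c)XS(c)^T$ is linear in the measurements, so the decoder can test any point $c$.

*3) The recursion:* Suppose that $X$ has rank $r$ and that $W=F_{00}^{-1}$ exists. Multiplying (1) by $S_a$ on the left and $S_b^T$ on the right gives $F_{ab}=F_{a0}WF_{0b}$.

**Lemma 5:** For $g\le j\le\ell$, the matrices $F_{j0}$ and $F_{0j}$ are given by polynomials in the measurements and the entries of $W$. These polynomials do not depend on $X$, and their degree in $W$ is at most $\lfloor j/g\rfloor-1$.

*Proof:* If $j\le2g-1=s$, the values $P(0),\dots,P(j)$ can be prescribed freely. Lemma 4 then gives both matrices without using $W$.

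Let $j\ge2g$. The $2g$ integers $0,\dots,g-1$ and $j-g+1,\dots,j$ are distinct. Choose $P$ of degree at most $2g-1$ that equals one at $0$ and vanishes at the others. Then (5) becomes

$$F_{j0}=M_j(P)-\sum_{b=g}^{j-g}P(b)\,F_{j-b,\,0}\,W\,F_{0b}. \tag{7}$$

Both $b$ and $j-b$ lie between $g$ and $j-g$. By induction, each term of the sum has degree in $W$ at most

$$\big(\lfloor (j-b)/g\rfloor-1\big)+1+\big(\lfloor b/g\rfloor-1\big)\le\lfloor j/g\rfloor-1 .$$

For $F_{0j}$, let $P$ equal one at $j$ and vanish at the other $2g-1$ integers. ■

The derivatives thus ensure that an index is never split into parts smaller than $g$. This is why the degree depends on $\ell/g$ and not on $\ell$.

*Proof of Theorem 2:* Fix $c\in\mathcal C$. Since $\lfloor\ell/g\rfloor=k$, Lemma 5 expresses

$$F_{\ell0}=S(x)XS(c)^T\qquad\text{and}\qquad F_{0\ell}=S(c)XS(x)^T$$

with degree at most $k-1$ in $W$. The first row of $S(x)$ is $m(x)^T$. Distinct monomials are linearly independent, so we can fix $n$ rational points $x$ whose vectors $m(x)$ form a basis. Fixed linear combinations then give $XS(c)^T$ and $S(c)X$. Now (1) expresses $X$ with degree at most $2k-1$ in $W$.

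Let $\Delta_c=\det F_{00}$, a form of degree $r$ in the measurements. By Cramer's rule there is a polynomial map $N_c$, with rational coefficients, such that

$$N_c(\mathcal A(X))=\Delta_c^{2k-1}X$$

whenever $\operatorname{rank}X=r$ and $\Delta_c\ne0$. Since $S(c)$ has rank $r$, such matrices form a nonempty open set of rank-$r$ matrices. So the identity is a formula. By Lemma 3, these formulas together recover every matrix of rank $r$. Over $\mathbb R$ they combine into

$$X=\frac{\sum_{c\in\mathcal C}\Delta_c\,N_c(\mathcal A(X))}{\sum_{c\in\mathcal C}\Delta_c^{2k}},$$

whose denominator is positive on every matrix of rank $r$. ■

### B. The number of measurements

**Corollary 6:** Over both fields the following hold.

(a) For each $k\ge2$ there is a map with $p\le C_k\,rn^{\theta_k}$ that is universal in degree $(2k-1)r$. Here $C_k$ depends only on $k$, $\theta_k\le1+3/\log_2k$, and $\theta_2<1.96$.

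(b) For each $t\ge1$ there is a map with $p\le2^{t+1}(t+1)^2\,rn$ that is universal in degree $2t\,rn^{1/t}$.

*Proof:* (a) Take $t=2g$ and let $\psi(\sigma)=(1+\sigma)\ln(1+\sigma)-\sigma\ln\sigma$. For fixed $j\ge1$, Stirling's formula gives

$$B(jg-1)=\Theta_j\big(g^{-1/2}\exp(2g\,\psi(j/2))\big).$$

Choose the least $g$ with $B(\ell)\ge n$, so that $B(\ell)=O_k(n)$. Put

$$\theta_k=\frac{\psi(k)+\psi(1)}{\psi((k+1)/2)}.$$

Concavity of $\psi$ gives $\theta_k\le2$. By (4),

$$p=O_k\big(r\,g^{-1}(n\sqrt g\,)^{\theta_k}\big)=O_k(rn^{\theta_k}).$$

We have $\psi(1)=\ln4$. Since $\psi'(\sigma)\le1/\sigma$, also $\psi(k)-\psi((k+1)/2)\le\ln2$. Since $\psi(\sigma)\ge1+\ln\sigma$, the denominator of $\theta_k$ is at least $\ln k$. Together these give $\theta_k\le1+3/\log_2k$. Directly, $\theta_2=\ln27/\psi(3/2)=1.958\ldots$

(b) Take $g=1$ and the least $k$ with $B(k)\ge n$. Then $(k/t)^t\le B(k-1)<n$, so $k\le tn^{1/t}$. Also $B(k)\le(t+1)n$, $B(2k-1)\le2^tB(k)$ and $B(1)=t+1$. Substitute these bounds in (4). ■

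Taking $k=\lceil2^{3/\varepsilon}\rceil$ in (a) gives $O_\varepsilon(rn^{1+\varepsilon})$ measurements and degree $O_\varepsilon(r)$.

## III. Lower bounds on measurements and degree

In this section we show how far the construction can be improved. The bounds rest on a reduction to rank one, followed by a linearization.

Call a form $D$ on $\mathbb F^p$ a *denominator* if it belongs to a formula $(N,D)$ for rank one. The denominators of a given degree, together with zero, form a vector space. The product of a denominator with any form is again a denominator. Call a rank-one matrix $X$ *$q$-blind* if every denominator of degree at most $q$ vanishes at $\mathcal A(X)$.

**Lemma 7:** If $X_1,\dots,X_r$ are $q$-blind, then no formula for rank $r$ of degree less than $(q+1)r$ recovers $X_1+\dots+X_r$.

*Proof:* Let $(N,D)$ be such a formula, and let $Z$ have rank at most $r-1$. With $y=\mathcal A(uv^T)$, equation (2) gives

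$$D(\mathcal A(Z)+y)\,uv^T=N(\mathcal A(Z)+y)-D(\mathcal A(Z)+y)\,Z .$$

Scaling $u$ and comparing degrees shows that each homogeneous part of $y\mapsto D(\mathcal A(Z)+y)$ is a denominator.

Consider the polynomial $f(\sigma)=D(\mathcal A(\sum_j\sigma_jX_j))$. Taking $Z=\sum_{j\ne i}\sigma_jX_j$ shows that the coefficients of $\sigma_i^0,\dots,\sigma_i^q$ in $f$ vanish. This holds for every $i$, so $f$ is divisible by $(\sigma_1\cdots\sigma_r)^{q+1}$. Its degree is less than $(q+1)r$, and hence $f=0$. ■

Let $\mathcal P_a$ be the space of forms of degree $a$ in $u\in\mathbb F^n$. Define the following space of polynomials in $(u,v)$:

$$I_a=\Big\{\sum_{i=1}^pf_i(u)\,\mathcal A(uv^T)_i\;:\;f_i\in\mathcal P_{a-1}\Big\},\qquad \dim I_a\le p\dim\mathcal P_{a-1}. \tag{8}$$

**Lemma 8:** Let $D$ be a denominator of degree $q$, let $w\in\mathbb F^n$, and put $\varphi(u)=D(\mathcal A(uw^T))$. Then $\varphi(u)\,u_iv_j\in I_{q+1}$ for all $i,j$.

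*Proof:* We may take the numerator $N$ homogeneous of degree $q+1$. Differentiate (2) along $X=u(w+\tau v)^T$ at $\tau=0$. With $y=\mathcal A(uw^T)$, this gives

$$\varphi(u)\,uv^T=\sum_{i=1}^p\big(\partial_iN(y)-\partial_iD(y)\,uw^T\big)\,\mathcal A(uv^T)_i .$$

The matrices in parentheses have entries in $\mathcal P_q$. ■

### A. Arbitrary sensing maps

**Theorem 9:** Let $\mathcal A$ be any sensing map, and put $\nu=n-r+1$.

(a) If $p<n^2$, no formula of degree less than $r$ recovers any matrix of rank $r$.

(b) If $\mathcal A$ is universal in a degree less than $2r$, then $p\ge\nu(\nu+1)/2$.

(c) Let $\mathbb F=\mathbb C$ and let $q\ge1$ be an integer. If $\mathcal A$ is universal in a degree less than $(q+1)r$, then
$$p\ge\tfrac12\,\nu^{1+1/q}.$$

The proof is in Appendix I. Part (a) says that (1) has the least possible degree. By (b), when $r=o(n)$, a universal scheme of that degree must take asymptotically at least half as many measurements as there are entries. Degree $3r$ already allows $O(rn^{1.96})$ by Corollary 6.

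For complex matrices of fixed rank, (c) and Corollary 6 place the least number of measurements for degree $qr$ between orders $n^{1+1/q}$ and $n^{1+O(1/\log q)}$. So the optimal exponent tends to one as $q$ grows, but exceeds one for every $q$.

### B. Generic sensing maps

Random maps are the usual route to universality. For closed-form recovery they are far from optimal.

**Theorem 10:** Over either field, the following holds for all $\mathcal A$ outside a proper algebraic subset, and so with probability one for Gaussian $\mathcal A$. Every formula for rank $r$ that recovers at least one matrix of rank $r$ has degree at least

$$r\left\lfloor\frac{n-1}{\lceil p/n\rceil}\right\rfloor .$$

For $n\le p\le n(n-1)$, this is at least $rn(n-1)/(4p)$.

The proof is in Appendix II. For fixed $r$, $0<\varepsilon<1$, and $p$ of order $n^{1+\varepsilon}$, a Gaussian map needs degree $\Omega(n^{1-\varepsilon})$, while the map of Section II has bounded degree. For fixed $r$ and $p=O(n)$, a Gaussian map needs degree $\Omega(n)$, while Corollary 6(b) achieves $O(n^{1/t})$ for any fixed $t$.

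## IV. Conclusions and Future Directions

Recovery from row and column spaces can be made universal while remaining in closed form. From $O_\varepsilon(rn^{1+\varepsilon})$ fixed measurements, the decoder selects sensing matrices that suit the unknown matrix. It then computes the corresponding row and column sketches with one $r\times r$ inversion, and the resulting formula has degree $O_\varepsilon(r)$. At fixed rank, some increase over the degree of (1) is necessary, and for complex matrices so is a polynomial increase in the number of measurements.

Several questions remain. We have not closed the gap between $1/q$ and $1/\log q$ in the exponent. Theorem 9(c) uses universality over $\mathbb C$, and we have not proved its analogue for real matrices when $q\ge2$. Finally, our formulas are smooth wherever their denominators are nonzero, but we have no useful bound on their conditioning. It would be interesting to know whether bounded degree is compatible with error bounds for noisy and approximately low-rank data like those of [7].

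## Appendix I

*Proof of Theorem 9.* All three claims are trivial or vacuous if $p\ge n^2$, so assume $p<n^2$. A nonzero constant denominator would give a linear map $N$ with $N(\mathcal A(uv^T))=uv^T$. Rank-one matrices span $\mathbb F^{n\times n}$, so $\mathcal A$ would be injective, which is impossible. Hence every rank-one matrix is $0$-blind, and Lemma 7 proves (a).

*Reduction to rank one.* Suppose that $\mathcal A$ is universal in a degree less than $(q+1)r$. Take a maximal family of $q$-blind matrices $u_1v_1^T,\dots,u_jv_j^T$ in which the $u_i$ are independent and the $v_i$ are independent. A sum of $r$ members would have rank $r$, so Lemma 7 gives $j\le r-1$.

Choose subspaces $\mathcal U,\mathcal V$ of dimension $\nu$ that meet $\operatorname{span}(u_i)$ and $\operatorname{span}(v_i)$, respectively, only in zero. By maximality, no nonzero $uv^T$ with $u\in\mathcal U$ and $v\in\mathcal V$ is $q$-blind. Thus some denominator, of degree between $1$ and $q$, is nonzero at $y=\mathcal A(uv^T)$. In particular $y\ne0$. Multiplying by a power of a coordinate that is nonzero at $y$, we may take the degree to be exactly $q$.

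Restrict $\mathcal A$ to $\mathcal U\otimes\mathcal V\cong\mathbb F^{\nu\times\nu}$. Denominators remain denominators, since the numerator can be composed with a projection onto this subspace. From now on $u,v\in\mathbb F^\nu$, and (8) and Lemma 8 refer to the restricted map. We have shown:

$$\text{for all }u,v\ne0,\text{ some denominator of degree }q\text{ is nonzero at }\mathcal A(uv^T). \tag{9}$$

*Part (b).* Here $q=1$. The denominators of degree one give a linear space $\mathcal H$ of matrices through $D(\mathcal A(uv^T))=u^THv$. We use an argument of Flanders [8] to show that $\mathcal H$ contains an invertible matrix.

Let $H\in\mathcal H$ have maximal rank $\rho$, and suppose $\rho<\nu$. Choose nonzero $u,v$ with $u^TH=0$ and $Hv=0$. By (9), $u^TH'v\ne0$ for some $H'\in\mathcal H$. Take bases in which $H=\operatorname{diag}(I_\rho,0)$ and $u,v$ are the $(\rho+1)$-st basis vectors. The leading minor of order $\rho+1$ of $H+\tau H'$ is $\tau\,u^TH'v+O(\tau^2)$. This is nonzero for small $\tau\neq0$, contradicting maximality.

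So $H$ is invertible, and $\varphi(u)=u^THw$ ranges over all linear forms as $w$ varies. By Lemma 8, $I_2$ contains every monomial $u_iu_{i'}v_j$. Then (8) gives $\nu\cdot\nu(\nu+1)/2\le p\nu$, as claimed.

*Part (c).* The case $q=1$ follows from (b), so let $q\ge2$. By (9), the map $u\mapsto\mathcal A(uw^T)$ is injective for $w\ne0$. Hence $p\ge\nu$, which settles the case $\nu\le4$. Assume $\nu\ge5$.

By (9), the forms $\varphi$ of degree $q$ in Lemma 8 have no common zero in $\mathbb C^\nu\setminus\{0\}$. We use two standard facts [5]. First, the span of such forms contains $\nu$ forms that still have no common nonzero zero. Second, these form a regular sequence, so the quotient by the ideal $J$ that they generate has Hilbert series $(1-z^q)^\nu/(1-z)^\nu$. Writing $J_a$ for the part of $J$ of degree $a$, we get

$$\sum_{a\ge q+1}z^a\dim J_a=\frac{1-(1-z^q)^\nu}{(1-z)^\nu}-\nu z^q\qquad(0<z<1). \tag{10}$$

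For $a\ge q+1$, Lemma 8 gives $J_a\,v_j\subseteq I_a$ for every $j$. By (8),

$$\nu\dim J_a\le p\dim\mathcal P_{a-1}.$$

Multiply by $z^a$ and sum over $a\ge q+1$. The right side sums to at most $pz/(1-z)^\nu$, so (10) yields

$$\frac{pz}{\nu}\ge1-(1-z^q)^\nu-\nu z^q(1-z)^\nu .$$

Take $z=\nu^{-1/q}$. Then $\nu z^q=1$ and $\nu z\ge\sqrt\nu\ge\sqrt5$. The right side is at least $1-e^{-1}-e^{-\sqrt5}>1/2$. Hence $p\ge\frac12\nu^{1+1/q}$. ■

## Appendix II

*Proof of Theorem 10.* Put $h=\lceil p/n\rceil$ and $b=\lfloor(n-1)/h\rfloor$. We may assume $b\ge1$. Number the coordinates of $u$ and $v$ from $0$ to $n-1$. Consider the linear map

$$L_{\mathcal A}(f_1,\dots,f_p,f)=\sum_{i=1}^pf_i(u)\,\mathcal A(uv^T)_i+f(u)\,v_{n-1},\qquad f_i\in\mathcal P_{b-1},\ f\in\mathcal P_b. \tag{11}$$

Its matrix depends polynomially on $\mathcal A$. If it is injective for one $\mathcal A$, it is therefore injective for all $\mathcal A$ outside a proper algebraic subset. We construct one such map from convolutions. The computation is a special case of the exactness of the Buchsbaum–Rim complex [3], and we give a direct proof.

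Set $u_i=0$ for $i$ outside $\{0,\dots,n-1\}$, and let

$$\gamma_i=\sum_{j=0}^{b-1}u_{i-j}v_j,\qquad 0\le i\le n+b-2 .$$

We claim that $(f_i)\mapsto\sum_if_i\gamma_i$ is a bijection from $\mathcal P_{b-1}^{\,n+b-1}$ onto $\bigoplus_{j<b}\mathcal P_b\,v_j$. The dimensions agree, because

$$(n+b-1)\binom{n+b-2}{b-1}=b\binom{n+b-1}{b}.$$

By Cramer's rule, the image contains each $v_j$, $j<b$, times each $b\times b$ minor of the matrix $(u_{i-j})$. It therefore suffices to show that these minors span $\mathcal P_b$.

The minor on rows $i_0<\dots<i_{b-1}$ has diagonal term $\prod_ju_{i_j-j}$. The indices $i_j-j$ form a nondecreasing sequence in $\{0,\dots,n-1\}$, so every monomial of degree $b$ is the diagonal term of exactly one minor. Give $u_i$ the weight $i^2$. For any permutation $\pi$ other than the identity, the rearrangement inequality gives

$$\sum_j(i_j-\pi(j))^2>\sum_j(i_j-j)^2 .$$

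Each minor is thus its diagonal monomial plus monomials of larger weight. By triangularity the minors span $\mathcal P_b$, which proves the claim.

Since $hb\le n-1$, we can choose $h$ disjoint blocks of $b$ coordinates of $v$, none containing $v_{n-1}$. Convolving $u$ with each block gives $h(n+b-1)\ge p$ bilinear forms. Let $\mathcal A$ consist of any $p$ of them. Different blocks involve different coordinates of $v$, so the claim shows that (11) is injective for this $\mathcal A$.

Now let $\mathcal A$ be any map for which (11) is injective. Then $f(u)v_{n-1}\in I_b$ with $f\in\mathcal P_b$ forces $f=0$. Let $D$ be a denominator of degree $q\le b-1$, and let $\varphi(u)=D(\mathcal A(uw^T))$ for any $w$. Lemma 8 gives $\varphi(u)\,u_0^{\,b-q}\,v_{n-1}\in I_b$, so $\varphi=0$. Hence every rank-one matrix is $(b-1)$-blind. By Lemma 7, no formula of degree less than $br$ recovers any matrix of rank $r$.

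Finally, if $n\le p\le n(n-1)$, then $h\le n-1$ and $h\le2p/n$. Therefore $b\ge(n-1)/(2h)\ge n(n-1)/(4p)$. ■
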